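# Prediction Markets, Information Leaks, and Fractional Graph Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

In a direct-revelation prediction market, agents report their information and are paid once the outcome is known. Known mechanisms that pay exactly the value of the information fail if an agent can see the wrong person's signal, and known mechanisms that withstand all such leaks can pay $n$ times that value. This paper determines the cost of truthfulness for every directed graph of possible leaks. We consider risk-neutral agents, finitely many outcomes, and an atomless state space. The mechanism knows the prior, but must work for all finite, full-support information partitions. We require voluntary participation, and that an agent gains the full value of her information when the other signals are noise. For every strictly proper scoring rule, the least possible worst-case ratio of expected payments to value is then the fractional dichromatic number of the graph. In particular, the pivotal mechanism is optimal among ex-post incentive compatible mechanisms. The lower bound rests on a characterization that assumes no continuity: if an incentive compatible mechanism offers bounded gains, then on generic reports, and up to tie-breaking, it pays each agent a sum of proper scores of coalition forecasts, plus a term that she cannot affect.

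## 1 Introduction

A prediction market pays people for what they know about a future event. Conitzer [3] proposed studying such markets in direct-revelation form. Each agent reports the set of states that she considers possible, and the mechanism uses the prior to turn the reports into a forecast. A proper scoring rule measures how much this forecast improves on the prior. The expected improvement is the *value* of the information.

Two of the mechanisms in [3] exhibit a basic tension. The *marginal information mechanism*, a direct version of Hanson's market scoring rule [9], orders the agents and pays each for the improvement that her report adds to the earlier ones. In total, it pays exactly the value of the information. However, if an early agent sees the signal of a later one, she can report it as her own and collect his reward. The *pivotal information mechanism* removes this temptation by treating every agent as if she came last. This can be expensive. Suppose that each of $n$ agents holds a fair bit, and that only the parity of the bits bears on the event. Then every agent is paid for the entire improvement.

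It is natural to ask whether this expense is necessary. In multi-unit auctions, much of the budget imbalance of the pivotal mechanism can be removed without harming incentives [8]. Moreover, a designer may only be worried about certain leaks, such as those between colleagues. We describe these by a directed graph $\Gamma$, with an arc from $i$ to $j$ if $i$ may see $j$'s signal. Any mechanism can be made cheap by scaling it down, so we also fix the strength of the incentives. When the other signals are noise, an agent must gain the full value of her own.

Our main result (Theorem 2) solves this design problem. Among mechanisms that meet this requirement, are truthful despite the leaks, and ensure participation, the least worst-case ratio of expected payments to value is the *fractional dichromatic number* of $\Gamma$. This is the least total weight of a fractional cover of the agents by acyclic sets. The ratio is $1$ if and only if $\Gamma$ is acyclic. It is $5/2$ for five agents in a ring who can see their neighbors. It is at most $d+1$ if each agent can see at most $d$ known others. If an agent sees just one other signal, but the designer does not know whose, it is $n$.

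The optimal mechanism is simple. The difficulty is to rule out all others, because a mechanism can be any function of the reported sets. It may check reports against each other, or change one agent's scoring rule in response to the others' reports. We therefore characterize incentive compatibility in this model (Theorem 1). Under a boundedness condition that every mechanism with participation and a finite ratio satisfies, the only way to motivate an agent is to score the forecasts of coalitions that contain her. The rule for each coalition may depend only on the reports of its other members. The characterization applies when the other agents have nontrivial signals, and it is exact up to tie-breaking.

Earlier work in this model and related ones constructs truthful mechanisms. Besides [3], Sim et al. [18] show that semivalues of the logarithmic score are truthful payments for data, and Hossain et al. [12] add evidence to a market scoring rule. There are characterizations for wagering mechanisms [14] and for path-independent sequential markets [6], in which agents submit predictions. Weber [19] derives weighted sums of marginal contributions in cooperative games from axioms that include linearity, which we do not assume. The factor $n$ is reminiscent of Holmström's conflict between incentives and budget balance in teams [11]. We are not aware of an earlier optimality result over all mechanisms in this model, even for ex-post incentive compatibility.

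The proofs borrow three ideas. The first is the standard link between truthfulness and convexity [5, 16]. The second is the use of symmetric second derivatives to decompose a scoring rule, as Dawid, Lauritzen, and Parry [4] do for smooth rules with a different notion of locality. The third is additive secret sharing for general access structures [1].

Two features of the setting matter. As with the mechanisms in [3], payments depend on the prior and the reported sets, but not on the signals that an agent might have received instead. Also, our bound concerns the worst case over information structures, and it relies on strongly complementary signals.

## 2 Background

In this section, we review proper scoring rules and fractional colorings.

### 2.1 Proper scoring rules

Let $X$ be a finite set of at least two outcomes, and let $Q=(0,\infty)^X$. A vector $y\in Q$ represents the forecast obtained by normalizing it. A *scoring rule* gives this forecast a vector $s(y)\in\mathbb R^X$, with one payment for each outcome. The rule is *proper* if
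$$\langle y,s(y)\rangle\ge\langle y,s(y')\rangle\qquad\text{for all }y,y'\in Q.$$
It is *strictly proper* if the inequality is strict whenever the two forecasts differ. The quadratic and logarithmic rules are examples.

We call $G$ *homogeneous* if $G(\lambda y)=\lambda G(y)$ for all $\lambda>0$. If $s$ is proper, then $G(y)=\langle y,s(y)\rangle$ is convex and homogeneous, and $s(y)$ is a subgradient of $G$ at $y$. Conversely, every convex homogeneous function on $Q$ arises in this way [10, 16]. Such a function is subadditive. It is differentiable exactly where $s$ is continuous, which is almost everywhere.

### 2.2 Fractional colorings

Let $\Gamma$ be a directed graph without loops on $N=\{1,\ldots,n\}$. A set $I\subseteq N$ is *acyclic* if it contains no directed cycle, where two opposite arcs count as a cycle. For a nonzero vector $\alpha\ge0$, let
$$
\begin{aligned}
\chi(\Gamma,\alpha)&=\min\Big\{\sum_I\lambda_I:\ \lambda\ge0,\ \sum_{I\ni i}\lambda_I\ge\alpha_i\text{ for all }i\Big\}\\
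&=\max\Big\{\sum_i a_i\alpha_i:\ a\ge0,\ \sum_{i\in I}a_i\le1\text{ for all }I\Big\}.
\end{aligned}\tag{1}
$$
Here $I$ ranges over the acyclic sets, and the two programs are linear programming duals. Because subsets of acyclic sets are acyclic, the minimum is attained with $\sum_{I\ni i}\lambda_I=\alpha_i$ for all $i$.

When all $\alpha_i=1$, this quantity is the *fractional dichromatic number* (see [17]). If every arc comes with its opposite, it is the usual fractional chromatic number.

## 3 State-based model with leaks

The states form an atomless probability space $(S,P)$, where $P$ is the common prior. The space is partitioned into events $E_x$, $x\in X$, of positive probability. The *mass* of a measurable set $A$ is the vector
$$m(A)=(P(A\cap E_x))_{x\in X}.$$
It represents the posterior given $A$. The mass of a tuple of sets is the mass of their intersection, and the empty tuple has mass $\rho=m(S)$. Inequalities between vectors are coordinatewise. Because there are no atoms, $A$ has subsets of every mass between $0$ and $m(A)$.

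An *information structure* $\mathcal B$ gives each agent $j$ a finite partition $\mathcal B_j$ of $S$. Her signal is the cell that contains the true state. She is *informed* if she has at least two cells. For a coalition $C$, let $\mathcal B_C=\prod_{j\in C}\mathcal B_j$, and let $b_C$ denote the restriction of a tuple $b$ to $C$.

All structures in this paper have *full support*, meaning that $m(b)\in Q$ for every $b\in\mathcal B_N$. Every strictly positive joint distribution of finite signals and the outcome, with marginal $\rho$, can be represented in this way.

We fix a strictly proper rule $s$, with associated function $G$. The *value* of coalition $C$'s information is
$$v(C)=\sum_{c\in\mathcal B_C}G(m(c))-G(\rho).$$
We have $v(\emptyset)=0$, and $v$ is monotone by subadditivity.

**Definition 1** *A* mechanism *assigns to each profile $R=(R_1,\ldots,R_n)$ of reported sets with $m(R)\in Q$ a payment vector $t_i(R)\in\mathbb R^X$ for each agent $i$.*

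We assume no continuity or symmetry. Agents are risk-neutral, so a randomized mechanism can be replaced by its expected payments. When discussing agent $i$, we write $M=N\setminus\{i\}$ and list her report first. A report $A'$ is *admissible* if $m(A',b)\in Q$ for all $b\in\mathcal B_M$. Let $L_i$ be the set of agents to whom $i$ has an arc in $\Gamma$.

**Definition 2** *A mechanism is* (ex-interim) incentive compatible *if, for every structure, agent $i$, cell $A\in\mathcal B_i$, and admissible $A'$,*
$$\sum_{b\in\mathcal B_M}\big\langle m(A,b),\,t_i(A,b)-t_i(A',b)\big\rangle\ge0.\tag{2}$$
*It is* truthful for $\Gamma$ *if, in addition, for every $j\in L_i$ and every cell of $j$, (2) holds with the sum restricted to the profiles in which $j$ has that cell. It is* ex-post incentive compatible *if every term of (2) is nonnegative.*

Truthfulness for $\Gamma$ only considers one leak at a time, which makes our lower bound stronger. The mechanism that matches the bound will withstand all the leaks at once.

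Let $U_i(\mathcal B)$ be agent $i$'s expected payment under truthful reporting. Her *gain*, $\operatorname{gain}_i(\mathcal B)$, is $U_i(\mathcal B)$ minus her expected payment when her partition is replaced by $\{S\}$. It is the most that she would spend to obtain her signal.

**Definition 3** *A mechanism satisfies* participation *if $U_i(\mathcal B)\ge0$ for all $i$ and $\mathcal B$. It has* stakes $\alpha$ *if $\operatorname{gain}_i(\mathcal B)\ge\alpha_i v(\{i\})$ whenever the profile of the other agents' signals is independent of the pair consisting of $i$'s signal and the outcome.*

Unit stakes are a version, in expectation, of the individual agent property in [3]. That property concerns the case where the others report $S$. We include the case where they report noise, since otherwise a mechanism could comply by paying nothing whenever two agents are informed. All the mechanisms in Section 4 of [3] have unit stakes.

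**Definition 4** *The* cost ratio *of a mechanism is the least $\kappa$ such that $\sum_iU_i(\mathcal B)\le\kappa\,v(N)$ in every structure. If there is no such $\kappa$, it is infinite.*

## 4 A mechanism based on coloring

Choose an optimal $\lambda$ in (1) with $\sum_{I\ni i}\lambda_I=\alpha_i$. For each acyclic set $I$, order the agents as follows. The agents outside $I$ come first. The members of $I$ follow, each after all the members that she can see. Let $C(i,I)$ be the set of agents who precede $i\in I$. By construction, $L_i\subseteq C(i,I)$.

**Definition 5** *Under the* coloring mechanism, *agent $i$ receives*
$$t_i(R)=\sum_{I\ni i}\lambda_I\Big[s\big(m(R_{C(i,I)\cup\{i\}})\big)-s\big(m(R_{C(i,I)})\big)\Big].$$

That is, we run one market for each acyclic set, and its opening price incorporates the reports of everyone outside the set.

**Proposition 1** *The coloring mechanism is truthful for $\Gamma$, even if each agent $i$ sees all the signals in $L_i$. It satisfies participation, has stakes $\alpha$, and has cost ratio at most $\chi(\Gamma,\alpha)$.*

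**Proof**: Consider the term for $I$, and let $C=C(i,I)$. Agent $i$ cannot affect the subtracted score. Because $s$ is proper, the truth maximizes the expectation of the other score, conditional on her signal and any signals of $C$. It therefore also does so conditional on her signal and those of any subset of $L_i\subseteq C$.

The expectation of the term is $\lambda_I[v(C\cup\{i\})-v(C)]$. This is nonnegative, and it is zero if $i$ is uninformed. It equals $\lambda_Iv(\{i\})$ under the independence condition of Definition 3. This gives participation and the stakes. Finally, the expected payments for $I$ telescope to $\lambda_I[v(N)-v(N\setminus I)]\le\lambda_Iv(N)$. ∎

**Example 1** *Take unit stakes. If $\Gamma$ is acyclic, we can use $I=N$ alone and obtain a marginal information mechanism. If $\Gamma$ is complete, the nonempty acyclic sets are singletons and we obtain the pivotal information mechanism. For five agents in a ring who see their neighbors, we give weight $1/2$ to each of the five nonadjacent pairs.*

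## 5 Characterizing incentive compatible mechanisms

We now determine what other mechanisms are available. Not all of them score forecasts of the outcome.

**Example 2** *Pay agent 1 the amount $\log P(R_2\mid R_1)-\log P(R_2)$, as in peer prediction based on mutual information [13]. This is incentive compatible. Her gain is the mutual information between the two signals, which can be arbitrarily large even if they say nothing about the outcome.*

The next condition excludes this example.

**Definition 6** *A mechanism has* bounded gains *if, for every finite set $F$ of forecasts, the gains are bounded over all structures in which every posterior given a full signal profile lies in $F$.*

This holds if payments are bounded. It also holds under participation if the cost ratio is finite or the expected total payment is bounded. Indeed, participation gives $\operatorname{gain}_i\le\sum_jU_j$, and $v(N)$ is bounded for fixed $F$.

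A tuple $(B_j)_{j\in C}$ is *generic* if the partitions $\{B_j,S\setminus B_j\}$, $j\in C$, together have full support. The signals of informed agents always form a generic tuple.

**Theorem 1** *Let $t$ be incentive compatible with bounded gains, and fix an agent $i$. There are proper scoring rules $s_{i,C}(\cdot\mid B_C)$, one for each $C\subseteq M$ and generic $B_C$, and vectors $h_i(B)$, one for each generic $B=B_M$, such that*
$$t_i^*(A,B)=h_i(B)+\sum_{C\subseteq M}s_{i,C}\big(m(A,B_C)\mid B_C\big)\tag{3}$$
*has the following properties in every structure in which the other agents are informed.*

*(a) Each signal of agent $i$ gives her the same expected payment under $t_i$ and $t_i^*$.*

*(b) At every signal profile $(A,B)$ at which the rules in (3) are continuous at their arguments, $t_i(A,B)=t_i^*(A,B)$.*

*Conversely, all payments of the form (3) satisfy (2) in these structures.*

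The exception in (b) reflects the freedom to choose a subgradient at a kink. If some agents are uninformed, the theorem applies to the smaller mechanism obtained by fixing their reports at $S$.

In the rest of this section, we fix an incentive compatible mechanism and an agent $i$, and we omit the index $i$ where possible.

### 5.1 The agent's value function

Fix the other agents' partitions $\mathcal B$. We consider arrays $\mu=(\mu_b)_{b\in\mathcal B_M}$ with entries in $Q$. An admissible set $A$ gives the array $\mu^A_b=m(A,b)$. Define
$$V_{\mathcal B}(\mu)=\sup_{A'\text{ admissible}}\ \sum_b\langle\mu_b,t_i(A',b)\rangle.$$

**Lemma 1** *The function $V=V_{\mathcal B}$ is finite, convex, and homogeneous. If $A=S$ or $0<\mu^A<\mu^S$, then $A$ attains the supremum at $\mu^A$, and $(t_i(A,b))_b$ is a subgradient there. Consequently,*
$$\operatorname{gain}_i=\sum_{A\in\mathcal B_i}V(\mu^A)-V(\mu^S).\tag{4}$$

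**Proof**: The sets described are exactly the possible cells of $i$ under full support. By (2), each attains the supremum at its own array. Every array is a positive multiple of such an array, so $V$ is finite. The remaining claims hold because $V$ is a supremum of linear functions. ∎

### 5.2 Decomposition by coalitions

A *potential* is a function on $Q$ of the form
$$\Phi(y)=H(y)+\sum_xw_xy_x\log y_x,$$
where $H$ is homogeneous and locally Lipschitz. We call $w\in\mathbb R^X$ its *logarithmic weight*. We have
$$\Phi(\lambda y)=\lambda\Phi(y)+\lambda\log\lambda\,\langle w,y\rangle.\tag{5}$$
For $c\in\mathcal B_C$, let $y_c(\mu)=\sum_{b:\,b_C=c}\mu_b$. Thus $y_c(\mu^A)=m(A,c)$.

**Lemma 2** *There are potentials $\Phi_C(\cdot\mid B_C)$, with logarithmic weights $w_C(B_C)$, and vectors $h(B)$, all indexed by generic tuples, such that*
$$V_{\mathcal B}(\mu)=\sum_b\langle\mu_b,h(b)\rangle+\sum_{C\subseteq M}\ \sum_{c\in\mathcal B_C}\Phi_C(y_c(\mu)\mid c)\tag{6}$$
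*whenever the agents in $M$ are informed. Moreover, $\sum_{C\subseteq M}w_C(B_C)=0$ for every generic $B$.*

**Proof**: A finite convex function on an open set is locally Lipschitz, so its gradient exists almost everywhere and is locally bounded. All higher derivatives below are taken in the sense of distributions. Given finitely many sets, we call a new set *fresh* if it contains exactly half the mass of each atom of the algebra that they generate. Adding a fresh set to a generic tuple keeps it generic.

*Step 1: payments depend only on the coalition masses.* For generic $B$, consider the two-cell partitions $\{B_j,S\setminus B_j\}$. By inclusion–exclusion, the vectors $y_C=y_{B_C}(\mu)$, $C\subseteq M$, are linear coordinates for the arrays of this structure. They range over an open convex cone $Y$, which does not depend on $B$ and whose projection on each block $y_C$ is $Q$. Let $\tau_B(y)$ be the gradient of this structure's value function with respect to the entry $\mu_B$, written as a function of $y\in Y$. It is locally bounded and invariant under scaling.

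Now take any $\mathcal B$ with informed agents and any $b\in\mathcal B_M$. The linear map $y^b(\mu)=(y_{b_C}(\mu))_{C\subseteq M}$ sends the arrays onto $Y$. We claim that
$$\nabla_{\mu_b}V_{\mathcal B}=\tau_b\circ y^b\quad\text{almost everywhere}.$$
For almost every $\mu<\mu^S$, both value functions are differentiable at the relevant points, because a surjective linear map pulls null sets back to null sets. Choose $A$ with $\mu^A=\mu$. By Lemma 1, both sides equal $t_i(A,b)$. Scaling extends the claim to almost all arrays.

Write $J^b_C=\partial_C\tau_b$ for the Jacobian in the block $y_C$. Suppose that $b,b'\in\mathcal B_M$ agree exactly on $K\subseteq M$. Then $\mu_{b'}$ appears in $y_{b_C}$ if and only if $C\subseteq K$. The symmetry of the second derivatives of $V_{\mathcal B}$ gives
$$\sum_{C\subseteq K}J_C^b\circ y^b=\sum_{C\subseteq K}\big(J_C^{b'}\circ y^{b'}\big)^{\mathsf T}.\tag{7}$$

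*Step 2: the blocks separate.* Given generic $b$, split each $S\setminus b_j$ with a fresh set, so that every partition has three cells. For any $K\subseteq M$, choose $b'$ agreeing with $b$ exactly on $K$. The blocks
$$y_{b_C}\ \ (C\subseteq M),\qquad y_{b'_C}\ \ (C\not\subseteq K)$$
are linearly independent functions of $\mu$. To see this, note that for $j\notin K$ the functions $1,\mathbf 1_{b_j},\mathbf 1_{b'_j}$ on $j$'s three cells are independent, as are $1,\mathbf 1_{b_j}$ for $j\in K$. The coefficient vectors of the listed blocks are distinct tensor products of these functions.

Hence, for $D\not\subseteq K$, we can vary $y_{b_D}$ in any direction while holding all the other listed blocks fixed. This leaves $y^{b'}$ fixed. Differentiating (7) gives $\sum_{C\subseteq K}\partial_DJ^b_C=0$ on $Y$. By induction on $|K|$, we obtain $\partial_D\partial_K\tau_b=0$ whenever $D\not\subseteq K$. Of two distinct sets, one is not contained in the other, so all mixed derivatives between distinct blocks vanish.

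It follows that, on every small box, $\tau_b$ is a sum of bounded functions of the separate blocks. The fibers of $Y$ over $y_C$ are convex, so $J_C^b$ depends on $y_C$ alone throughout $Y$. Since $Q$ is convex, its local primitives patch to a locally bounded function $g_C$ on $Q$. After adjusting a constant, $\tau_b(y)=\sum_Cg_C(y_C)$ almost everywhere.

*Step 3: each block comes from a potential.* We use the fact that if a sum of distributions in separate variables vanishes, then each summand is constant. Scale invariance of $\tau_b$ gives $\sum_CJ_C^b(y_C)\,y_C=0$. So $J_C^b(y)\,y$ is a constant vector $w_C$, and $\sum_Cw_C=0$. The function
$$\sigma_C(y)=g_C(y)-(w_{C,x}\log y_x)_x$$
then satisfies $(D\sigma_C)\,y=0$. It is therefore scale invariant, and $J_C^b$ is homogeneous of degree $-1$.

Return to (7), for any structure with informed agents. For $C\subseteq K$ we have $y_{b_C}=y_{b'_C}$, so each difference $J^b_C-(J_C^{b'})^{\mathsf T}$ is constant. A constant that is homogeneous of degree $-1$ is zero. Taking $b'=b$ shows that $J_C^b$ is symmetric. We conclude that
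$$J_C^b=J_C^{b'}\quad\text{if $b,b'$ belong to one structure and agree on $C$.}\tag{8}$$

The Jacobian $D\sigma_C$ is also symmetric, so $H_C(y)=\langle y,\sigma_C(y)\rangle$ has gradient $\sigma_C+(D\sigma_C)\,y=\sigma_C$. After a change on a null set, $H_C$ is thus locally Lipschitz and homogeneous. The potential $H_C(y)+\sum_xw_{C,x}y_x\log y_x$ has Hessian $J_C^b$.

*Step 4: $J_C^B$ depends only on $B_C$.* First suppose that $B$ and $B'$ differ in a single coordinate $j\notin C$, and that $B$ remains generic when $B'_j$ is added to it. Let $Z=S\setminus(B_j\cup B'_j)$. Give $j$ the partition $\{B_j,B'_j\setminus B_j,Z\}$, and give the others their two-cell partitions. This structure has full support. By (8), replacing $B_j$ with $Z$ leaves $J_C$ unchanged. The same holds for $B'_j$, so $J_C^B=J_C^{B'}$.

For arbitrary generic $B,B'$ that agree on $C$, successively choose fresh sets $B''_j$, $j\notin C$, and put $B''_C=B_C$. Each of $B$ and $B'$ can be turned into $B''$ by single changes of the kind just considered.

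*Step 5: integration.* For each generic $B_C$, choose a potential $\Phi_C(\cdot\mid B_C)$ whose Hessian is the common $J_C$. Then $\tau_B-\sum_C\nabla\Phi_C$ is a constant, which we call $h(B)$. By Step 1, the two sides of (6) have the same gradient almost everywhere. Both are locally Lipschitz and tend to zero along rays to the origin, so they are equal. ∎

### 5.3 Removing the logarithmic terms

**Lemma 3** *If the mechanism has bounded gains, then all the logarithmic weights vanish.*

**Proof**: By induction on $|C|$, it suffices to show that $\sum_{D\subseteq C}w_D(B_D)=0$ for every $C\subseteq M$ and generic $B_C$. Give the members of $C$ the corresponding two-cell partitions. Fix a strictly positive distribution $q$ on $\mathcal B_C$ and a vector $y\in Q$, scaled so that $q_cy<m(c)$ for every $c$.

Let $O=M\setminus C$ and $k\ge2$. Give each member of $O$ cells labeled by $\mathbb Z_k$, so that the mass of each $c$ is divided evenly among the $k^{|O|}$ label profiles. Consider an auxiliary random profile $b$ in which $b_C$ has law $q$ and the labels are independent and uniform. Put $\mu_b=\Pr(b)\,y$, so that $\mu<\mu^S$.

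Fix a nonempty $J\subseteq O$. Let $\ell\in\mathbb Z_k$ equal the sum of the labels of $J$ with probability $1/2$, and be uniform otherwise. Give agent $i$ cells $A_\ell$ with $\mu_b^{A_\ell}=\Pr(b,\ell)\,y$, and one more cell for the rest of $S$. The posteriors given full signal profiles are represented by $y$ and the vectors $m(c)-q_cy$. These do not depend on $k$, so the gain is bounded in $k$. By (4) and subadditivity,
$$0\le\sum_\ell V(\mu^{A_\ell})-V(\mu)\le\operatorname{gain}_i.$$

By (5) and (6), the middle expression equals
$$-\sum_{D\subseteq M}\ \sum_{d\in\mathcal B_D}\Pr(d)\,\langle w_D(d),y\rangle\operatorname{Ent}(\ell\mid b_D=d),$$
where Ent is Shannon entropy. The entropy is $\log k$ if $J\not\subseteq D$. Otherwise it is $\log k-\gamma_k$, where $\gamma_k\ge\frac12\log k-\log2$ depends only on $k$. Since $\sum_Dw_D(b_D)=0$, the expression reduces to $\gamma_ke_J$, where
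$$e_J=\mathbb E\sum_{D\supseteq J}\langle w_D(b_D),y\rangle.$$
Thus $e_J\to0$ as $k\to\infty$. Also, $e_\emptyset=0$. The partitions of $M$ are the same for all $J$, so inclusion–exclusion gives
$$\sum_cq_c\sum_{D\subseteq C}\langle w_D(c_D),y\rangle=\sum_{J\subseteq O}(-1)^{|J|}e_J\longrightarrow0.$$
The left side does not depend on $k$, so it is zero. Since $q$ and the direction of $y$ were arbitrary, the claim follows. ∎

### 5.4 Convexity of each term

We know that the sum in (6) is convex. We need this for its individual terms.

**Lemma 4** *If all the logarithmic weights vanish, then every $\Phi_C(\cdot\mid B_C)$ is convex.*

**Proof**: Extend $B_C$ to a generic $B$, and use the two-cell partitions. Call a profile *inner* if it agrees with $B$ on $C$. Let $b^+=B$, and let $b^-$ be the inner profile that disagrees with $B$ everywhere outside $C$. (They coincide if $C=M$.)

Let $\mu^0$ be zero on the inner profiles and positive on all the others. For $\xi,\zeta\in Q$, obtain $\mu^\varepsilon$ from $\mu^0$ by adding $\varepsilon\xi$ at $b^+$, $\varepsilon\zeta$ at $b^-$, and $\varepsilon^2\mathbf 1$ at every inner profile. We expand the terms of (6).

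If a partial profile $d\in\mathcal B_D$ does not extend $B_C$, then some profile that is not inner extends $d$, so $y_d(\mu^0)\in Q$. By Rademacher's theorem, we can choose $\mu^0$ so that each of these finitely many functions $\Phi_D(\cdot\mid d)$ is differentiable at $y_d(\mu^0)$. These terms and the $h$ terms contribute a constant, plus $\varepsilon$ times a linear function of $(\xi,\zeta)$, plus $o(\varepsilon)$.

For $d=B_C$, the argument is $\varepsilon(\xi+\zeta)+O(\varepsilon^2)$. For a proper extension $d$ of $B_C$, it is $\varepsilon\xi+O(\varepsilon^2)$, $\varepsilon\zeta+O(\varepsilon^2)$, or a fixed multiple of $\varepsilon^2\mathbf 1$.

Subtract the constant and linear parts from $V(\mu^\varepsilon)$, divide by $\varepsilon$, and let $\varepsilon\to0$. By homogeneity, the limit is
$$\Phi_C(\xi+\zeta\mid B_C)+H^+(\xi)+H^-(\zeta),$$
with $H^+$ and $H^-$ homogeneous. As a limit of convex functions, it is convex in $(\xi,\zeta)$. Put $(\xi,\zeta)=((1-\beta)y,\beta y')$ for $0<\beta<1$. The last two terms are affine in $\beta$, so $\Phi_C$ is convex on the segment from $y$ to $y'$. ∎

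**Proof of Theorem 1**: By Lemmas 3 and 4, each potential is convex and homogeneous. Let $s_{i,C}(\cdot\mid B_C)$ be a corresponding proper scoring rule, and let $h_i=h$. Then (6) says that $V(\mu^A)=\sum_b\langle m(A,b),t_i^*(A,b)\rangle$, which proves (a).

By Lemma 1, $t_i(A,B)$ is a subgradient of $V$ as a function of the entry $\mu_B$ alone. Under the condition in (b), this function is differentiable at $\mu^A_B$, with gradient $t_i^*(A,B)$. This proves (b).

For the converse, the $h_i$ terms cancel in (2). Grouping the term for $C$ by $c=b_C$ gives
$$\sum_c\big\langle m(A,c),\,s_{i,C}(m(A,c)\mid c)-s_{i,C}(m(A',c)\mid c)\big\rangle,$$
which is nonnegative because the rules are proper. ∎

### 5.5 The effect of a leak

**Lemma 5** *If the mechanism is truthful for $\Gamma$, then $\Phi_C(\cdot\mid B_C)$ is linear unless $L_i\subseteq C$.*

**Proof**: Let $j\in L_i$, and use the two-cell partitions of a generic $B$ that extends $B_C$. Split the sum that defines $V$ into two parts, according to $j$'s cell. The truthful report maximizes each part separately. Hence $V$ is the sum of a function of the entries $\mu_b$ with $b_j=B_j$ and a function of the other entries.

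So $\tau_B$ depends only on the former entries, which are determined by the blocks $y_D$ with $j\in D$. If $j\notin C$, it follows that $J_C^B=0$. Thus $\Phi_C$ is affine, and it is linear because it tends to zero along rays to the origin. ∎

A linear potential corresponds to a constant scoring rule, which can be absorbed into $h_i$. For the complete graph, only the term $C=M$ of (3) remains. This is an analogue of the Green–Laffont theorem [7]: the only option is the Groves-like construction in [3], with a scoring rule that may depend on the others' reports. Guarding against each single leak already forces this form.

## 6 Optimality of the coloring mechanism

Let $v^*$ be the supremum of $v(N)$ over all structures. For the logarithmic rule, this is the entropy of $\rho$.

**Theorem 2** *In the model of Section 3, let $s$ be any strictly proper scoring rule, $\Gamma$ any leak graph, and $\alpha\ge0$ any nonzero vector. Among all mechanisms that are truthful for $\Gamma$, satisfy participation, and have stakes $\alpha$:*

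*(a) the minimum cost ratio is $\chi(\Gamma,\alpha)$;*

*(b) the minimum worst-case expected subsidy, $\sup_{\mathcal B}\sum_iU_i(\mathcal B)$, is $\chi(\Gamma,\alpha)\,v^*$.*

*The coloring mechanism attains both.*

For the lower bound, we share a secret among the agents so that many of them are pivotal for the coalitions on which they are scored. The obstacle is that the mechanism may adapt its rules to the reports. However, by Theorem 1, the rule that scores $C\cup\{i\}$ for agent $i$ depends only on the reports of $C$. We will arrange that, when $i$ is pivotal for $C$, these reports reveal nothing about the sharing scheme.

**Proof**: Proposition 1 gives the upper bounds. A mechanism that satisfies participation and lacks bounded gains has an infinite cost ratio and an infinite worst-case subsidy. So we may assume bounded gains.

Write $G_{i,C}$ for agent $i$'s potentials, which are convex and homogeneous. When all agents are informed, (4) and (6) give $\operatorname{gain}_i=\sum_{C\subseteq N\setminus\{i\}}T_{i,C}$, where
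$$T_{i,C}=\sum_{c\in\mathcal B_C}\Big[\sum_{A\in\mathcal B_i}G_{i,C}(m(A,c)\mid c)-G_{i,C}(m(c)\mid c)\Big]\ge0.\tag{9}$$

*The secret.* Let $z$ be a signal with values in $\mathbb Z_r$, $r\ge2$, whose likelihoods $\Pr(z\mid x)$ are positive and rational. Let $\Delta$ be its value. Fix a rational $\eta\in(0,1)$. A *noisy copy* $\tilde z$ equals $z$ with probability $1-\eta$ and is uniform otherwise. For a convex homogeneous function $H$, let
$$\delta(H)=\sum_{\ell\in\mathbb Z_r}H\big((\Pr(x,\tilde z=\ell))_x\big)-H(\rho)\ge0.$$
The value of a noisy copy is $\Delta_\eta=\delta(G)$, and $\Delta_\eta\to\Delta$ as $\eta\to0$.

*The sharing schemes.* Let $\mathcal D$ be any family of nonempty coalitions. Agent $j$'s signal $\theta_j$ consists of one *share* in $\mathbb Z_r$ for every coalition $D\ni j$, whether or not $D\in\mathcal D$. Given $(x,z)$, the shares for different coalitions are drawn independently, as follows.

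- If $D\in\mathcal D$, we draw a noisy copy of $z$, and choose the shares for $D$ uniformly subject to summing to that copy.
- If $D\notin\mathcal D$, the shares for $D$ are independent and uniform.

All probabilities $\Pr(\theta\mid x)$ are positive and rational, and every agent is informed. The signals are independent of $x$ given $z$, so $v(N)\le\Delta$ by Jensen's inequality.

Call $C$ *blind* if it contains no member of $\mathcal D$. A blind coalition misses at least one share of every noisy copy. Hence $\theta_C$ is uniform, and it is independent of $x$, $z$, and all the noisy copies taken together.

*Placing the schemes in the state space.* The mechanism sees actual subsets of $S$, so we must also ensure that these do not reveal $\mathcal D$. Let $k$ be a common denominator of all the probabilities $\Pr(\theta\mid x)$, over all families $\mathcal D$. Divide each $E_x$, once and for all, into $k$ pieces of equal probability. Given $\mathcal D$, and independently for each $x$, label the pieces of $E_x$ with signal profiles uniformly at random, subject to using $\theta$ exactly $k\Pr(\theta\mid x)$ times. Every such labeling defines a full-support structure with the required joint distribution.

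Suppose that $C$ is blind, and keep only the components $\theta_C$ of the labels. Within each $E_x$, every value of $\theta_C$ occurs equally often. By invariance under permutations of the pieces, all labelings with this property are equally likely. Therefore, *the random partitions of $C$ have the same distribution for every $\mathcal D$ under which $C$ is blind.*

Taking the expectation under this common distribution, define
$$p_{i,C}=\mathbb E\Big[\frac1{|\mathcal B_C|}\sum_{c\in\mathcal B_C}\delta\big(G_{i,C}(\cdot\mid c)\big)\Big]\ge0.$$
This is a finite average, and it does not depend on $\mathcal D$. By Lemma 5, $p_{i,C}=0$ unless $L_i\subseteq C$.

*Payments to pivotal agents.* Suppose that $C$ is blind and $C\cup\{i\}$ is not. Then some $D\in\mathcal D$ satisfies $i\in D\subseteq C\cup\{i\}$. For each $c\in\mathcal B_C$, group the cells of $i$ by the resulting sum of the shares for $D$. This sum is a noisy copy $\tilde z$, and $(x,\tilde z)$ is independent of $\theta_C$. So, within $c$, the group for $\ell$ has mass $(\Pr(x,\tilde z=\ell))_x/|\mathcal B_C|$, while $m(c)=\rho/|\mathcal B_C|$. Subadditivity in (9) gives
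$$\mathbb E\,T_{i,C}\ge p_{i,C}.\tag{10}$$

Now consider $\mathcal D=\{\{i\}\}$. Every $C\subseteq N\setminus\{i\}$ is blind. One share of agent $i$ is a noisy copy, and all the other shares are independent noise. The cells within each group then have equal masses, so (10) holds with equality. The independence condition of Definition 3 also holds, with $v(\{i\})=\Delta_\eta$. The stakes therefore imply
$$\sum_{C:\ L_i\subseteq C\subseteq N\setminus\{i\}}p_{i,C}\ge\alpha_i\Delta_\eta.\tag{11}$$

*Choosing the scheme.* Let $a$ attain the maximum in (1). For $C\subseteq N$, define
$$f(C)=\max\Big\{\sum_{j\in I}a_j:\ I\subseteq C\text{ is acyclic, and }L_j\subseteq C\text{ for all }j\in I\Big\}.$$
This function is monotone, with $f(\emptyset)=0$ and $f(N)\le1$. Suppose that $i\notin C$ and $L_i\subseteq C$, and let $I$ attain $f(C)$. No member of $I$ has an arc to $i$, so $I\cup\{i\}$ is acyclic. Hence
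$$f(C\cup\{i\})-f(C)\ge a_i.\tag{12}$$

Draw $\beta$ uniformly from $[0,1)$, and use the family $\mathcal D=\{D:f(D)>\beta\}$. By monotonicity, $C$ is blind if and only if $f(C)\le\beta$. So the probability that $C$ is blind and $C\cup\{i\}$ is not equals $f(C\cup\{i\})-f(C)$. We now average over $\beta$ and the labeling. Participation gives $U_i\ge\operatorname{gain}_i$, and (9)–(12) give
$$\mathbb E\sum_iU_i\ \ge\ \sum_i\sum_Cp_{i,C}\big[f(C\cup\{i\})-f(C)\big]\ \ge\ \Delta_\eta\sum_ia_i\alpha_i\ =\ \chi(\Gamma,\alpha)\,\Delta_\eta.$$

Thus, some structure has $\sum_iU_i\ge\chi(\Gamma,\alpha)\Delta_\eta$ and $v(N)\le\Delta$. For (a), take any $z$ that is not independent of $x$. Then $\Delta>0$ by strict propriety, and we let $\eta\to0$. For (b), take $z$ to be the full signal profile of an arbitrary structure with $v(N)>0$, with its likelihoods approximated by positive rationals. Then $\Delta_\eta$ can be made arbitrarily close to that structure's value. ∎

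**Corollary 1** *Consider mechanisms that satisfy participation and have unit stakes.*

*(a) Truthfulness for $\Gamma$ is compatible with cost ratio $1$ if and only if $\Gamma$ is acyclic.*

*(b) The least cost ratio of an ex-post incentive compatible mechanism is $n$, and the pivotal information mechanism attains it. The same bound holds if the mechanism only needs to withstand each single leak.*

*(c) If $|L_i|\le d$ for all $i$, then a cost ratio of at most $d+1$ is attainable.*

**Proof**: If $\Gamma$ is acyclic, then $\chi(\Gamma,\mathbf 1)=1$. If it has a cycle of length $k$, then putting $a_i=1/(k-1)$ on the cycle shows that $\chi(\Gamma,\mathbf 1)>1$. This proves (a).

For (b), an ex-post incentive compatible mechanism is truthful for the complete graph, for which $\chi(\Gamma,\mathbf 1)=n$. The coloring mechanism for this graph is the pivotal one, and it is ex-post incentive compatible by Proposition 1.

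For (c), color the agents one at a time with $d+1$ colors, giving $i$ a color not yet used in $L_i$. Within a color class, all arcs lead from earlier agents to later ones, so the class is acyclic. ∎

Computing the fractional chromatic number is NP-hard [15]. By Theorem 2, so is computing the optimal cost ratio for a given leak graph.

## 7 Future research

Several questions remain. If signals are substitutes, in the sense that $v$ is submodular (see [2]), then the pivotal information mechanism already pays at most $v(N)$ in expectation. It would be useful to find the optimal ratio under intermediate limits on complementarity. One could also ask how much is saved if truthfulness only needs to hold approximately, or if agents see only noisy versions of each other's signals. Finally, our mechanism uses the prior to compute coalition forecasts. In a practical design, these might come from separate forecasters, as proposed in [3]. We do not know whether the same cost can be attained when those forecasters are strategic.
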